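\documentclass[sigconf, nonacm]{acmart}
\usepackage{amsmath,amsthm,booktabs,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The distinguishability of Isolation Kernel: a short disproof and a sharp correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Ting, Washio, Zhu and Xu (arXiv:2109.14198) states that $t$ random Voronoi diagrams of $\psi$ cells give two independent points the same feature vector with probability at most $\psi^{-t}$, whatever the distribution and dimension. No proof of it at full strength can be given, because it is false. We show in a few lines that the probability is always at least $\psi^{-t}$, and strictly larger when $\psi,t\ge2$. In high dimensions it can be arbitrarily close to $1$. We then prove what survives. When the points and the Voronoi seeds share a density on $\R^d$, the worst case has order exactly $1/(\psi\sqrt t)$, with a constant that must be exponential in $d$. For i.i.d.\ coordinates, a bound $\psi^{-\gamma t}$ with an explicit $\gamma\le1$ holds in the limit $d\to\infty$.
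\end{abstract}

\maketitle

\section{Introduction}

Distances between random points tend to concentrate as the dimension grows, which makes nearest neighbor queries unstable \cite{Beyer}. Ting, Washio, Zhu and Xu \cite{Source} proposed that Isolation Kernel (IK) escapes this difficulty. IK records the cell occupied by a point in each of $t$ random Voronoi diagrams with $\psi$ seeds. Let $p$ be the probability that two independent points have the same record. Their main theorem \cite[Theorem 2]{Source} asserts that
\begin{equation}\label{claim}
p\le\psi^{-t}
\end{equation}
for all distributions and dimensions, and hence that $p$ is always small when $\psi$ and $t$ are large.

This paper does not supply a simpler proof of \eqref{claim}: the opposite inequality holds. The question that remains is: \textit{how well does IK distinguish two points, and does the answer depend on the dimension?}

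The contributions of this paper are:
\begin{enumerate}[label=\Roman*., leftmargin=7mm]
\item Disproving \eqref{claim} for every atomless data distribution, every seed distribution and all $\psi,t\ge2$ (Theorem~\ref{reverse}).
\item Showing that no bound below $1$ that depends only on $\psi$ and $t$ can replace it (Theorem~\ref{collapse}).
\item Proving the qualitative conclusion $p\to0$ under a support condition, and the bound $p\le9^{d+1}/(\psi\sqrt t)$ when data and seeds share a density on $\R^d$ (Theorem~\ref{upper}).
\item Establishing that this rate is optimal and that an exponential factor in $d$ is unavoidable (Theorem~\ref{sharp}).
\item Recovering the form of \eqref{claim}, with a corrected exponent, for i.i.d.\ coordinates as $d\to\infty$ (Theorem~\ref{product}).
\end{enumerate}
No lemma of \cite{Source} is used. Theorems \ref{reverse}--\ref{sharp} need only textbook probability. Theorem~\ref{product} also uses Gaussian hypercontractivity.

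\section{Related work}

\subsection{The curse of dimensionality}

Besides concentration, high dimensions produce hubs: points near the center of the data that are the nearest neighbors of many others \cite{Hubs}. Hubs are the mechanism behind Theorems \ref{collapse} and \ref{sharp}(b). Studying high dimensional nearest neighbors through the central limit theorem, as in Theorem~\ref{product}, goes back to Newman, Rinott and Tversky \cite{NRT,NR}. The Gaussian quantity obtained in that theorem appears in the rounding scheme of Frieze and Jerrum \cite{FJ}, and the exponent in its bound is known from the study of noise stability \cite{KKMO}.

The closest earlier work to our positive results is by Devroye, Gy\"orfi, Lugosi and Walk \cite{DGLW}. They consider one Voronoi diagram and a fixed density, and determine the asymptotic moments of the mass of a cell with a given seed as $\psi\to\infty$. Theorem~\ref{upper}(b) concerns $t$ diagrams, holds at finite $\psi$, and is uniform over densities. Its covering step adapts Stone's cone argument \cite{Stone} and the radial projection used for the Besicovitch covering theorem \cite{FL}.

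\subsection{Isolation Kernel}

IK was introduced in \cite{IK}, and its Voronoi version in \cite{Qin}. We use the probability model of \cite[Theorem 2]{Source}.

Let $F$ and $G$ be Borel probability measures on a separable metric space $(\Omega,m)$. Throughout, $\psi\ge2$ and $t\ge1$ are integers. For $i=1,\dots,t$, the sample $\mathcal D_i$ consists of $\psi$ \emph{seeds} drawn from $G$. Two points $x_a,x_b$ are drawn from $F$. All draws are independent.

The one-hot vector $\Phi_i(x)\in\{0,1\}^\psi$ marks the seed of $\mathcal D_i$ nearest to $x$, with ties going to the smallest index. The \textbf{feature map} is $\Phi=(\Phi_1,\dots,\Phi_t)$, and the \textbf{kernel} is
\[
K(x,y)=P\big(\Phi_1(x)=\Phi_1(y)\big)\quad\text{for fixed }x,y\in\Omega.
\]
If $F$ has no atoms, then $x_a\ne x_b$ almost surely. This covers the setting of the proof in \cite{Source}, where $F$ and $G$ have densities.

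Injectivity in the limit $t\to\infty$, which is akin to Theorem~\ref{upper}(a), is discussed for a hypersphere version of IK in \cite{IDK}. The distinguishability of IK in high dimensions is still being cited \cite{Greedy}, and we know of no earlier correction. Our comments concern the arXiv text \cite{Source}; we have not examined the later journal article \cite{Journal}.

\section{Analyzing distinguishability in terms of collisions}

Define the \textbf{collision probability}
\[
p=p(F,G)=P\big(\Phi(x_a)=\Phi(x_b)\big).
\]
In the terminology of \cite{Source}, IK has \emph{distinguishability} if $p<1$, and \emph{strong distinguishability} if $p$ is much smaller than $1$. Conditionally on $x_a$ and $x_b$, the $t$ diagrams are independent trials. Therefore
\begin{equation}\label{moment}
p=\E\big[K(x_a,x_b)^t\big].
\end{equation}

\subsection{$\psi^{-t}$ is a lower bound}

\begin{thm}\label{reverse}
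For all $F$ and $G$, we have $p\ge\psi^{-t}$. The inequality is strict if $t\ge2$.
\end{thm}

The non-strict inequality is the familiar fact that two independent draws from $N$ outcomes agree with probability at least $1/N$.

The error in \cite{Source} is in the last display of the proof of its Theorem~2. That proof correctly shows $P(x_a,x_b\in\theta_j)\le1/\psi$ for the cell $\theta_j$ with one prescribed index $j$. A collision can occur in any of the $\psi$ cells, however, and summing over $j$ leaves only the trivial bound $1$. The same display also multiplies probabilities over the $t$ diagrams, although these events share the random pair $(x_a,x_b)$ and need not be independent.

One might hope that some weaker function of $\psi$ and $t$ would do, at least when $F=G$. The next two statements rule this out. Let $\mathcal E$ be the event that, in each of the $t$ samples, some seed is the \emph{unique} nearest seed of both $x_a$ and $x_b$.

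\begin{lem}\label{smooth}
Let $\mu$ be a probability measure on Euclidean $\R^d$. Suppose that $P(\mathcal E)>q$ when all points and seeds are drawn from $\mu$. Then $p(F,F)>q$ for some $F$ with a smooth, everywhere positive density.
\end{lem}

\begin{thm}\label{collapse}
For all $d,\psi,t$, some $F$ with a smooth, everywhere positive density on Euclidean $\R^d$ satisfies
\[
p(F,F)>1-\frac{(\psi t+2)^2}{2d}.
\]
\end{thm}

Thus, \textbf{for any fixed $\psi$ and $t$, the collision probability can tend to $1$ as the dimension grows}.

\subsection{IK has distinguishability in each fixed dimension}

Some relation between $F$ and $G$ is needed. If $F$ is uniform on $[0,1]$ and $G$ is uniform on $[0,\epsilon]$, then every point above $\epsilon$ chooses the largest seed. Hence $p\ge(1-\epsilon)^2$ for all $\psi$ and $t$.

The positive result rests on two facts. Disjoint balls separate their centers, and balls of small mass seldom meet.

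\begin{lem}\label{separate}
If two disjoint closed balls, centered at $x$ and $y$, each have $G$-mass at least $s$, then
\[
K(x,y)\le1-(1-e^{-\psi s/3})^2 .
\]
\end{lem}

Write $F\le\Lambda G$ if $F(A)\le\Lambda G(A)$ for every Borel set $A$. The case $\Lambda=1$ is $F=G$.

\begin{lem}\label{overlap}
Let $\R^d$ carry any norm, let $G$ have a density, and let $F\le\Lambda G$. For $0<s<1$, let $B_s(x)$ be the smallest closed ball centered at $x$ with $G$-mass $s$. Then
\[
P\big(B_s(x_a)\cap B_s(x_b)\ne\emptyset\big)\le2\cdot9^d\Lambda s .
\]
\end{lem}

\begin{thm}\label{upper}
(a) In any separable metric space, let $F$ be atomless with $\operatorname{supp}F\subseteq\operatorname{supp}G$. Then $p<1$, and $p\to0$ as $\psi t\to\infty$.

(b) Let $\R^d$ carry any norm, let $G$ have a density, and let $F\le\Lambda G$. Then
\[
p\le\frac{9^{d+1}\Lambda}{\psi\sqrt t}.
\]
\end{thm}

To measure the sharpness of (b), let $p^*(d,\psi,t)$ be the supremum of $p(F,F)$ over all $F$ with a density on Euclidean $\R^d$.

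\begin{thm}\label{sharp}
(a) For all $d,\psi,t$,
\[
\frac1{3\psi\sqrt t}\le p^*(d,\psi,t)\le\frac{9^{d+1}}{\psi\sqrt t}.
\]
(b) For $d\ge2$ and $0<\eta<1$,
\[
p^*(d,\psi,t)\ge1-2\eta-te^{-\eta\psi}-2\psi t\,e^{-(d-1)/32}.
\]
\end{thm}

Take $\psi=t=\lceil e^{d/100}\rceil$ and $\eta=\psi^{-1/2}$ in (b). Then $p^*\to1$ as $d\to\infty$, although both parameters are exponentially large. So \textbf{the factor $9^{d+1}$ cannot be replaced by one that is subexponential in $d$}.

\subsection{IK has distinguishability for i.i.d.\ coordinates}

The standard example of distance concentration has i.i.d.\ coordinates. In this case the intuition of \cite{Source} is right.

\begin{thm}\label{product}
Let $X$ and $Z$ be real random variables with finite fourth moments and variances $\sigma_F^2,\sigma_G^2>0$. On Euclidean $\R^d$, let $F$ and $G$ have i.i.d.\ coordinates distributed as $X$ and $Z$, respectively. Put
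\[
\tau=\operatorname{Var}\big((Z-\E X)^2\big),\qquad
\gamma=\frac{2\sigma_F^2\sigma_G^2}{2\sigma_F^2\sigma_G^2+\tau}.
\]
For fixed $\psi$ and $t$, the limit of $p$ as $d\to\infty$ exists, and
\[
\psi^{-t}\le\lim_{d\to\infty}p\le\psi^{-\gamma t}.
\]
If $F=G$ and $\beta=\E(X-\E X)^4/\sigma_F^4$ is the kurtosis, then $\gamma=2/(1+\beta)$.
\end{thm}

All proofs are in Appendix~\ref{proofs}.

\subsection{The roles of $\psi$ and $t$}

In the worst case for a fixed dimension, the two parameters act through $\psi^2t$. This is the order of the number of pairs of seeds that share a diagram. The reason is that a small remote cluster is split only when two seeds of one diagram land in it. In the limit of Theorem~\ref{product}, collisions in different diagrams become independent, and the decay in $t$ is exponential.

\section{Verification on examples}

\textbf{One dimension.} Let $F=G$ be uniform on $[0,1]$, with $\psi=2$ and $t=1$. The cell boundary $M$ is the midpoint of the two seeds, so $\E M=1/2$ and $\operatorname{Var}M=1/24$. Then
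\[
p=\E\big[M^2+(1-M)^2\big]=\tfrac7{12}>\tfrac12 .
\]
Hence \eqref{claim} can fail for $t=1$ too.

For general parameters, the diagrams cut the line into at most $t(\psi-1)+1$ intervals. With $\psi=32$ and $t=200$, this gives $p\ge1/6201$, while \eqref{claim} would give $p\le2^{-1000}$.

\textbf{High dimensions.} For $F=G$, Theorem~\ref{product} gives the following.
\begin{center}
\begin{tabular}{lcc}
\toprule
Coordinate distribution & $\beta$ & $\lim_{d\to\infty}p$\\
\midrule
Uniform on $\{-1,1\}$ & $1$ & $=\psi^{-t}$\\
Uniform on $[0,1]$ & $9/5$ & $\le\psi^{-5t/7}$\\
Gaussian & $3$ & $\le\psi^{-t/2}$\\
\bottomrule
\end{tabular}
\end{center}
The first row shows that the lower bound in Theorem~\ref{reverse} cannot be raised.

\section{Discussion}

The proof of Theorem~\ref{reverse} uses no Voronoi geometry. It applies to any measurable rule that turns a sample into a partition of $\Omega$ with $\psi$ cells. Changing that rule therefore cannot restore \eqref{claim}.

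Exact equality of feature vectors is also a weak basis for comparing kernels. If $F$ has a density, then $x_a$ and $x_b$ are almost surely at different distances from an independent reference point. Their Gaussian kernel feature vectors thus collide with probability zero in every finite dimension, however close they may be.

The results here do not contradict the task performance reported in \cite{Source}. They show that \eqref{claim} cannot be its explanation. We have not determined the best exponential base in Theorem~\ref{upper}(b).

\section{Conclusions}

The quantity $\psi^{-t}$ bounds the collision probability of Isolation Kernel from below, and no upper bound less than $1$ holds across all distributions and dimensions. For a common density on $\R^d$, the worst case has order $1/(\psi\sqrt t)$, at an exponential cost in $d$. For i.i.d.\ coordinates, the high dimensional limit is at most $\psi^{-\gamma t}$.

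\appendix
\section{Proofs of Lemmas and Theorems}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{reverse}]
Write $K=K(x_a,x_b)$, and let $\theta_1,\dots,\theta_\psi$ be the cells of $\mathcal D_1$. Conditioning on $\mathcal D_1$ and applying the Cauchy--Schwarz inequality gives
\[
\E K=\E\sum_{j=1}^\psi F(\theta_j)^2\ge\frac1\psi .
\]
By \eqref{moment} and Jensen's inequality, $p\ge(\E K)^t\ge\psi^{-t}$.

For $t\ge2$, equality would force $K=1/\psi$ almost surely. Regard $\Phi_1(x)$, as a function of the sample, as a unit vector $u_x$ in the separable Hilbert space $L^2(G^\psi;\R^\psi)$. Then $\|u_x-u_y\|^2=2-2K(x,y)$. Countably many open balls of radius $1/2$ cover this space, so one of them contains $u_{x_a}$ with positive probability. By independence, it contains both $u_{x_a}$ and $u_{x_b}$ with positive probability. On that event $K>1/2\ge1/\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{smooth}]
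The event $\mathcal E$ is defined by finite unions and intersections of strict inequalities between distances. It is thus an open subset of $(\R^d)^{\psi t+2}$. Let $W$ list the points and seeds drawn from $\mu$, and let $\xi$ be an independent standard Gaussian vector of the same size. If $W\in\mathcal E$, then $W+\xi/k\in\mathcal E$ for all large $k$. Fatou's lemma gives
\[
\liminf_{k\to\infty}P(W+\xi/k\in\mathcal E)\ge P(W\in\mathcal E)>q .
\]
Since $\mathcal E$ implies a collision, $F=\mu*\mathcal N(0,k^{-2}I)$ works for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{collapse}]
Let $\mu$ be uniform on $\{e_1,2e_2,\dots,de_d\}$, where the $e_k$ are the standard basis vectors. The $n=\psi t+2$ draws are all distinct with probability at least $1-\binom n2/d>1-n^2/(2d)$. For $k\ne l$ we have $\|le_l-ke_k\|^2=l^2+k^2$. So, when the draws are distinct, the seed of smallest norm in each sample is the unique nearest seed of both $x_a$ and $x_b$. Apply Lemma~\ref{smooth}.
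\end{proof}

\begin{proof}[Proof of Lemma~\ref{separate}]
Split the seeds into two groups, each of size at least $\lfloor\psi/2\rfloor\ge\psi/3$. With probability at least $(1-e^{-\psi s/3})^2$, the first group hits the ball around $x$ and the second hits the ball around $y$. The nearest seed of each center then lies in its own ball, so the two nearest seeds differ.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{overlap}]
Spheres have $G$-mass zero, so $B_s(x)$ exists and has radius $r(x)>0$. The function $r$ is $1$-Lipschitz, hence measurable. By the symmetry between $x_a$ and $x_b$, and since $F\le\Lambda G$, it suffices to show for each $x$ that
\[
S=\{y:\ r(y)\ge r(x),\ \|y-x\|\le r(x)+r(y)\}
\]
satisfies $G(S)\le9^ds$.

Translate and rescale so that $x=0$ and $r(x)=1$. Put
\[
\lambda(y)=\max(1,\|y\|/2),\qquad\pi(y)=y/\lambda(y).
\]
Then $\|\pi(y)\|\le2$, and every $y\in S$ has
\[
r(y)\ge\max(1,\|y\|-1)=2\lambda(y)-1 .
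\]

In the ball of radius $2$, take a maximal set of points at mutual distances greater than $1/2$. The balls of radius $1/4$ around them are disjoint and lie in the ball of radius $9/4$, so there are at most $9^d$ such points. By maximality, the closed balls of radius $1/2$ around them cover the ball of radius $2$. Split $S$ into at most $9^d$ parts according to the first of these balls that contains $\pi(y)$.

Let $y,y'$ lie in the same part $T$, with $\lambda'=\lambda(y')\le\lambda=\lambda(y)$. Then
\begin{align*}
\|y-y'\|&=\big\|(\lambda-\lambda')\pi(y)+\lambda'\big(\pi(y)-\pi(y')\big)\big\|\\
&\le2(\lambda-\lambda')+\lambda'\le2\lambda-1\le r(y).
\end{align*}
Hence $\{y'\in T:\lambda(y')\le\lambda(y)\}$ lies in $B_s(y)$ and has mass at most $s$. Choose $y\in T$ maximizing $\lambda$ if possible, and otherwise let $\lambda(y)$ increase to its supremum over $T$. This gives $G(T)\le s$, and so $G(S)\le9^ds$.
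\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Put
\[
w(s)=\big(1-(1-e^{-\psi s/3})^2\big)^t .
\]

(a) Almost surely, $x_a$ and $x_b$ are distinct points of $\operatorname{supp}G$. The closed balls of radius $m(x_a,x_b)/3$ around them are disjoint. Both have mass at least some $s>0$ that does not depend on $\psi$ or $t$. Lemma~\ref{separate} gives $K(x_a,x_b)^t\le w(s)<1$, and $w(s)\to0$ as $\max(\psi,t)\to\infty$. Now use \eqref{moment} and dominated convergence.

(b) Let $C=2\cdot9^d\Lambda$. Lemmas \ref{separate} and \ref{overlap} give
\[
P\big(K(x_a,x_b)^t>w(s)\big)\le Cs
\]
for $0<s<1$. For $s\ge1$ this is trivial, because $\Lambda\ge1$. The function $w$ decreases continuously and strictly from $1$ to $0$ on $[0,\infty)$. By \eqref{moment} and the substitution $v=1-e^{-\psi s/3}$,
\begin{align*}
p&\le C\int_0^1w^{-1}(u)\,du=C\int_0^\infty w(s)\,ds\\
&=\frac{3C}\psi\int_0^1(1-v^2)^{t-1}(1+v)\,dv .
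\end{align*}
Here $\int_0^1v(1-v^2)^{t-1}dv=1/(2t)\le1/(2\sqrt t)$, and integration by parts gives
\[
\int_0^1(1-v^2)^{t-1}dv=\prod_{k=1}^{t-1}\frac{2k}{2k+1}
\le\prod_{k=1}^{t-1}\sqrt{\frac k{k+1}}=\frac1{\sqrt t}.
\]
Thus $p\le9C/(2\psi\sqrt t)=9^{d+1}\Lambda/(\psi\sqrt t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
(a) The upper bound is Theorem~\ref{upper}(b). For the lower bound, let $N=\lceil\psi\sqrt t\rceil\le\frac32\psi\sqrt t$. Let $\mu$ be uniform on the union of the intervals $I_k=[2^k,2^k+\frac12]$, $1\le k\le N$, placed on the first coordinate axis. Nearest seeds are almost surely unique.

Suppose that $x_a,x_b\in I_k$ have different nearest seeds $z\in I_j$ and $z'\in I_l$ in some sample. The midpoint of $z$ and $z'$ lies between $x_a$ and $x_b$, hence in $I_k$. It also lies in $[c,c+\frac12]$, where $c=2^{j-1}+2^{l-1}$ is an integer. So $c=2^k$, which forces $j=l=k$.

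Therefore $\mathcal E$ holds, up to a null set, whenever $x_a$ and $x_b$ share an interval and no sample has two seeds in that interval. A union bound gives
\[
P(\mathcal E)\ge\frac1N\Big(1-\frac{t\binom\psi2}{N^2}\Big)>\frac1{2N}\ge\frac1{3\psi\sqrt t}.
\]
Apply Lemma~\ref{smooth}.

(b) Let $n=d-1$. With probability $1-\eta$, a draw from $\mu$ is a \emph{vertex} $(u,0)$, where $u$ is uniform on $\{-1,1\}^n$. Otherwise it is a \emph{hub} $(0,h)$, where $h$ is uniform on $[0,\frac12]$.

The squared distance from a vertex to a hub is $n+h^2<3n/2$. The squared distance between two independent vertices is $2n-2\langle u,u'\rangle$. This is at least $3n/2$ unless $\langle u,u'\rangle>n/4$, which has probability at most $e^{-n/32}$ by Hoeffding's inequality.

Consider three events:
\begin{itemize}[leftmargin=5mm]
\item $x_a$ or $x_b$ is a hub;
\item some sample contains no hub;
\item one of the $2\psi t$ point--seed pairs consists of two vertices with inner product above $n/4$.
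\end{itemize}
Their probabilities are at most $2\eta$, $te^{-\eta\psi}$ and $2\psi t\,e^{-n/32}$. If none occurs, the hub with smallest $h$ in each sample is almost surely the unique nearest seed of both points. Apply Lemma~\ref{smooth} with every $q$ below the stated bound.
\end{proof}

For the last proof, call $U,V\in\R^\psi$ \emph{$\rho$-correlated} if the pairs $(U_j,V_j)$ are independent standard bivariate normal with correlation $\rho\in[0,1]$. Nelson's hypercontractive inequality \cite{Nelson}, in its two-function form \cite[Section 11.1]{ODonnell}, states that
\[
\E[f(U)g(V)]\le\|f\|_{1+\rho}\,\|g\|_{1+\rho},
\]
where the norms are taken under the standard Gaussian measure. For the indicator of a Borel set $A$, it reads
\begin{equation}\label{nelson}
P(U\in A,\ V\in A)\le P(U\in A)^{2/(1+\rho)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{product}]
Translate $X$ and $Z$ together so that $\E X=0$. Define
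\[
Q(x,z)=\sum_{k=1}^d\big(z_k^2-\E Z^2-2x_k(z_k-\E Z)\big).
\]
The difference $\|x-z\|^2-Q(x,z)$ does not depend on $z$. So the nearest seed of $x$ is the one that minimizes $Q(x,\cdot)$.

List the $2\psi t$ values $Q(x,z)$, where $x$ is $x_a$ or $x_b$ and $z$ is a seed. This vector is a sum of $d$ i.i.d.\ centered vectors. Each entry of a summand has variance $\tau+4\sigma_F^2\sigma_G^2$. The two entries belonging to one seed have covariance $\tau$. Entries belonging to different seeds are uncorrelated, since they are independent and centered given $x_a$ and $x_b$.

By the multivariate central limit theorem, the normalized vector converges in distribution to $t$ independent $\rho$-correlated pairs $(U,V)$, where
\[
\rho=\frac{\tau}{\tau+4\sigma_F^2\sigma_G^2}.
\]
Let $A_j\subset\R^\psi$ be the set where coordinate $j$ is the unique minimum. The boundary of the collision event requires a tie within some $U$ or some $V$, which has probability zero. Hence $p\to c^t$, where
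\[
c=\sum_{j=1}^\psi P(U\in A_j,\ V\in A_j).
\]
By symmetry, $P(U\in A_j)=1/\psi$. So \eqref{nelson} gives
\[
c\le\psi^{1-2/(1+\rho)}=\psi^{-(1-\rho)/(1+\rho)}=\psi^{-\gamma}.
\]
The lower bound is Theorem~\ref{reverse}. Finally, if $F=G$, then $\tau=(\beta-1)\sigma_F^4$, and so $\gamma=2/(1+\beta)$.
\end{proof}

\end{document}
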